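# Learning Observable POMDPs without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that cannot be reset must recover from its own mistakes. When the state is visible, it is enough that every state can be reached, and the optimal average reward can then be learned with square-root regret. When the state is hidden, existing square-root guarantees against the optimal policy require every transition to have positive probability. We remove this requirement. For every observable POMDP whose states communicate, we prove that the average-reward Bellman equation has a bounded solution, and we obtain $\widetilde O(\sqrt T)$ regret from one trajectory. Both the transitions and the sensor are unknown, and the bound is polynomial in the model size, the diameter, and the inverse observability. The bias can be quadratic in the diameter, and our bound attains this order. Without communication, the optimal average reward cannot be approximated by any algorithm, for every positive observable sensor on at least eight states.

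## 1 Introduction

Learning by interaction requires trying actions whose consequences are unknown. In an episodic task, a reset removes those consequences. In a continuing task, the agent must undo them itself. For a Markov decision process (MDP), the diameter measures the cost of doing so, and finite diameter suffices for square-root regret (Jaksch et al., 2010).

A partially observable MDP (POMDP) adds a second difficulty: the agent may reach a valuable state without knowing it. Existing regret bounds against the optimal policy avoid this difficulty. They assume either that every action leads to every state with positive probability (Xiong et al., 2022; Russo et al., 2025a,b), or that the Bellman equation has a bounded solution and the estimates concentrate (Jafarnia-Jahromi et al., 2022). The first assumption excludes even a walk along a corridor.

> *"Are an informative sensor and reachable states enough to learn without resets?"*

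We show that they are. The sensor is *observable* if different state distributions produce different observation distributions. The *diameter* is the time needed to visit a prescribed state using observations alone. The *bias* measures the total advantage of one belief over another, and hence the cost of changing plans.

Consider an agent that steers toward the best state and then acts as though it had arrived. Sometimes it is right, and further observations bring its belief close to that of an informed agent. Over an unbounded horizon, however, close beliefs need not have close values. We resolve this by bounding the oscillation of the value function and its Hölder constant in terms of each other.

This argument leads to three contributions:

1. *Bounded bias.* Finite diameter and filter forgetting give a bounded, Hölder-continuous solution of the Bellman equation.
2. *Square-root regret.* We learn every observable communicating POMDP from one trajectory, with no mixing or rank condition on its transitions.
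3. *Sharpness.* The quadratic dependence of the bias on the diameter is necessary. Without communication, even approximate planning is undecidable.

The learning guarantee is statistical. Our learner searches a finite net of models and is not computationally efficient.

## 2 Communicating POMDPs

### 2.1 State, Belief, and Policy

**Definition 2.1 (Model).** A model $\theta=(\mathbb T,\mathbb O,\mu)$ has $S$ states, $A$ actions, and $O$ observations. The transition matrices $\mathbb T_a\in\mathbb R^{S\times S}$ and the sensor $\mathbb O\in\mathbb R^{O\times S}$ are column-stochastic, and $s_1\sim\mu$. At time $t$, the agent sees $o_t\sim\mathbb O(\cdot\mid s_t)$, chooses $a_t$, and receives $r_t=r(o_t,a_t)$ for a known function $r$ with values in $[0,1]$. Then $s_{t+1}\sim\mathbb T_{a_t}(\cdot\mid s_t)$.

A *policy* chooses actions from the observed history, possibly at random. A *belief* is a distribution on states. We write $\nu$ for the uniform belief, $\mathbf e_s$ for a point mass, and $d(b,b')=\frac12\|b-b'\|_1$.

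**Definition 2.2 (Filter).** Put $M_{oa}=\mathbb T_a\operatorname{diag}(\mathbb O(o\mid\cdot))$. The updated belief is
$$
b_{oa}=\frac{M_{oa}b}{(\mathbb Ob)(o)},
$$
with $b_{oa}=\nu$ if the denominator vanishes. For a word $w=(o_1a_1,\ldots,o_na_n)$, define $b_w$ by iteration and put $M_w=M_{o_na_n}\cdots M_{o_1a_1}$.

Let $\pi(w)$ be the product of the action probabilities of a policy $\pi$ along $w$. From belief $b$, the word has probability $P_b^\pi(w)=\pi(w)\mathbf 1^\top M_wb$. Since the matrices are nonnegative,
$$
\sum_{|w|=n}\pi(w)\|M_wx\|_1\le\|x\|_1\qquad\text{for all }x\in\mathbb R^S. \tag{1}
$$

### 2.2 Diameter

**Definition 2.3 (Diameter).** A model has *diameter at most $D$* if, for every belief $b$ and state $s$, some policy satisfies
$$
\mathbb E_b^\pi\min\{t\ge1:s_t=s\}\le D.
$$

The agent need not recognize the visit. The diameter is finite exactly when the underlying MDP is communicating, since uniformly random actions then give an irreducible chain. With a perfect sensor, it is the usual MDP diameter plus one; with a noisy sensor, it can be larger. If all transition probabilities are at least $\epsilon$, it is at most $1+1/\epsilon$.

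### 2.3 Observability and Forgetting

We use the condition of Even-Dar et al. (2007), which concerns only the sensor.

**Assumption 2.4 (Observability).** For some $\gamma\in(0,1]$ and all beliefs $b,b'$,
$$
\|\mathbb Ob-\mathbb Ob'\|_1\ge\gamma\|b-b'\|_1.
$$

Every sensor of full column rank is $\gamma$-observable for some $\gamma$. Observability lets the filter correct a wrong prior.

**Definition 2.5 (Forgetting).** A model *forgets to accuracy $\eta$ in $L$ steps* if, for all $n\ge L$, all beliefs $b$, and all policies $\pi$,
$$
\sum_{|w|=n}P_b^\pi(w)\,d(b_w,\nu_w)\le\eta.
$$

**Lemma 2.6 (Belief Contraction; Golowich et al., 2022a, Theorem 4.7).** *There is a universal constant $C_0$ such that every $\gamma$-observable model forgets to accuracy $\eta\in(0,1/2]$ in*
$$
L(\eta)=\bigl\lceil C_0\gamma^{-2}\log^2(2S/\eta)\bigr\rceil
$$
*steps.*

The result is restated in Golowich et al. (2022b, Section 2.3). Their convention places a transition before each observation. To obtain ours, prepend an identity transition and note that a final transition cannot increase $d$.

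### 2.4 Gain, Bias, and Regret

**Definition 2.7 (Gain and Bias).** A number $\rho$ and a bounded function $h$ on beliefs are a *gain* and a *bias* if, for every $b$,
$$
\rho+h(b)=\sum_o(\mathbb Ob)(o)\max_a\bigl[r(o,a)+h(b_{oa})\bigr]. \tag{2}
$$
The *regret* of a policy is $\mathcal R_T=T\rho-\mathbb E\sum_{t\le T}r_t$.

Let $V_T(b)$ be the largest expected reward in $T$ steps from $b$. Equation (2) gives $\mathbb E[r_t+h(b_{t+1})]\le\rho+\mathbb Eh(b_t)$ along the filter, with equality for the greedy policy. Hence, if $0\le h\le K$, the greedy policy has regret at most $K$, and
$$
|V_T(b)-T\rho|\le K\qquad\text{for all }T,b. \tag{3}
$$
Thus regret compares the learner with the best history-dependent policy.

## 3 Main Results

A history that is likely under two priors must bring their filters together. This is the consequence of forgetting that controls the bias. All proofs appear in the appendix.

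**Lemma 3.1 (Common Histories).** *Suppose the model forgets to accuracy $\eta$ in $L$ steps. For all beliefs $x,y$ and every policy, summing over words of length $L$,*
$$
\sum_w\min\{P_x^\pi(w),P_y^\pi(w)\}\,d(x_w,y_w)\le2\eta,
\qquad
\sum_w\sqrt{P_x^\pi(w)P_y^\pi(w)\,d(x_w,y_w)}\le2\sqrt\eta .
$$

### 3.1 General Case

Forgetting at a single accuracy suffices, whatever its cause.

**Theorem 3.2 (Bounded Bias).** *Suppose the model has diameter at most $D$ and forgets to accuracy $1/(128D)$ in $L$ steps. Put $K=32D(D+L)$. Then equation (2) has a solution with $\rho\in[0,1]$ and*
$$
0\le h\le K,\qquad |h(b)-h(b')|\le K\sqrt{d(b,b')}.
$$

By equation (3), $V_H(b)/H$ is within $\varepsilon$ of $\rho$ once $H\ge K/\varepsilon$. For observable models, approximating the gain therefore reduces to finite-horizon planning at a polynomial horizon.

### 3.2 Observable Case

Fix $T\ge2$. Let $\Theta$ consist of all $\gamma$-observable models of the given sizes with diameter at most $D$. Put
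$$
K=32D\Bigl(D+L\bigl(\tfrac1{128D}\bigr)\Bigr),\quad
\ell=L(1/T),\quad
p=S^2A+SO+S,\quad
\beta=(p+1)\log(2OT^2).
$$
Divide the parameter cube $[0,1]^p$ into cells of side $1/(OT^2)$. Let $\Theta_0$ contain one member of $\Theta$ from each cell that meets $\Theta$. For each $\theta\in\Theta_0$, fix a solution $(\rho_\theta,h_\theta)$ from Theorem 3.2.

Let $b_t^\theta$ be the filter of $\theta$, started from its initial belief and run on the first $t-1$ observation–action pairs. Its prediction and likelihood are
$$
q_t^\theta=\mathbb O_\theta b_t^\theta,\qquad \mathcal L_n(\theta)=\prod_{t\le n}q_t^\theta(o_t).
$$

**Definition 3.3 (Optimistic Window Learner).** Divide time into batches of $m=\lceil\sqrt T\rceil$ steps. In the batch beginning at time $n+1$:

1. Choose $\theta$ maximizing $\rho_\theta$ over
$$
\mathcal C_n=\Bigl\{\theta\in\Theta_0:\mathcal L_n(\theta)\ge e^{-\beta}\max_{\theta'\in\Theta_0}\mathcal L_n(\theta')\Bigr\}.
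$$
2. Play a fixed action for the first $\ell$ steps.
3. At each later time $t$, let $w$ be the preceding $\ell$ pairs. Play an action maximizing $r(o_t,a)+h_\theta(\nu_{wo_ta})$, with the filter computed in $\theta$.

Ties are broken in a fixed order, so the learner is a deterministic policy.

**Theorem 3.4 (Square-Root Regret).** *There is a universal constant $C$ such that, for every true model in $\Theta$, the learner satisfies*
$$
\mathcal R_T\le C\,\frac{K\ell}{\gamma}\,(SO)^{3/2}\sqrt{A(SA+O)\,T}\,\log(2OT).
$$
*Up to logarithmic factors, $K\ell/\gamma$ is $D(D+\gamma^{-2})\gamma^{-3}$.*

The exponent of $T$ is optimal even with a perfect sensor (Jaksch et al., 2010, Theorem 5). We do not claim that the other exponents are optimal.

The rate in $T$ does not require knowledge of $D$ or $\gamma$. Running the learner with $D=1/\gamma=\log T$ gives regret $\sqrt T\operatorname{polylog}T$ on every fixed observable communicating model, once $T$ is large enough.

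### 3.3 Sharpness on Three States

In an MDP, the oscillation of the bias is at most the diameter. With a noisy sensor, visiting a state can be much easier than making use of the visit.

**Theorem 3.5 (Quadratic Bias).** *For every odd $D\ge5$, there is a $\frac12$-observable model with $S=O=3$, $A=2$, and diameter at most $D$, in which every policy satisfies*
$$
\lim_{T\to\infty}\mathcal R_T\ge\frac{(D-1)(D-3)}{32}.
$$
*Every bias of this model has oscillation at least the same quantity.*

For this family, Theorem 3.2 gives $K=O(D^2)$, so the two bounds have the same order.

### 3.4 Planning without Communication

Without communication, one exploratory action can cause linear regret. One might still expect observability to make planning possible in a known model, as it does at finite horizons. The next result rules this out.

**Theorem 3.6 (Undecidability for Every Positive Sensor).** *Fix an observable sensor with positive rational entries and $S\ge8$. There are a reward function of the observation and a constant $\varepsilon_0>0$ such that no algorithm, given a finite action set, rational transitions, and a rational initial belief, approximates*
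$$
\sup_\pi\liminf_{T\to\infty}\frac1T\,\mathbb E^\pi\sum_{t\le T}r_t
$$
*within $\varepsilon_0$.*

This includes the sensor that reports the true state with any rational probability $\gamma\in(0,1)$ and a uniformly random state otherwise.

## 4 Related Work

**Learning without resets.** Even-Dar et al. (2005) obtain asymptotic optimality in connected POMDPs. Azizzadenesheli et al. (2016) bound regret against memoryless policies. Against the optimal policy, Xiong et al. (2022) obtain $\widetilde O(T^{2/3})$ regret. Russo et al. obtain $\widetilde O(\sqrt T)$, first with a known sensor (2025a) and then with an unknown sensor and invertible transitions (2025b). These three results assume positive transition probabilities. Jafarnia-Jahromi et al. (2022) analyze posterior sampling assuming a bounded bias. Jordan and Kamgarpour (2026) estimate finite-window models from one trajectory. To our knowledge, Theorem 3.4 is the first square-root bound under observability and communication alone.

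**Episodic learning.** Jin et al. (2020) and Liu et al. (2022) learn observable POMDPs through the operator representation of Jaeger (2000). Golowich et al. (2022a,b) give quasipolynomial-time algorithms based on windows. We borrow optimistic likelihood sets and operator telescoping from the former works, windows from the latter, and determinant counting from Abbasi-Yadkori et al. (2011). The episodic learning bounds assume resets and grow with the episode length. Without an informative sensor, learning can require exponentially many episodes (Krishnamurthy et al., 2016).

**The average-reward equation.** The closest predecessor of Theorem 3.2 is Platzman (1980), who combines reachability with a detectability condition based on subrectangular matrix products. That condition fails when an action holds the state fixed under a positive sensor. Other sufficient conditions appear in Hsu et al. (2006) and Demirci et al. (2024). Our comparison of a Hölder constant with an oscillation is a controlled version of the two-norm method of Doeblin and Fortet (1937).

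**Undecidability.** Madani et al. (2003) prove that undiscounted POMDP values cannot be approximated, using an uninformative sensor and the counter tests of Freivalds (1981) and Condon and Lipton (1989). Daviaud et al. (2021) use the arithmetic–geometric mean inequality to test equalities in weighted automata. We use the same kinds of test and repetition, with weights chosen to withstand an informative sensor. By contrast, Asadi et al. (2026) approximate the long-run value of *revealing* POMDPs, where the state is sometimes disclosed with certainty.

## 5 Conclusion

Observability and communication suffice for learning a POMDP without resets. Together they bound the cost of changing plans, and an optimistic learner then has square-root regret. The cost can be quadratic in the diameter, and without communication the optimal reward is not computable. It remains open to attain the same regret in quasipolynomial time and to determine its optimal dependence on the model parameters.

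## References

- Abbasi-Yadkori, Pál, and Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Asadi, Chatterjee, and Lurie (2026). The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099.
- Azizzadenesheli, Lazaric, and Anandkumar (2016). Reinforcement learning of POMDPs using spectral methods. *COLT*.
- Condon and Lipton (1989). On the complexity of space bounded interactive proofs. *FOCS*.
- Daviaud, Jurdziński, Lazić, Mazowiecki, Pérez, and Worrell (2021). When are emptiness and containment decidable for probabilistic automata? *J. Comput. Syst. Sci.*
- Demirci, Kara, and Yüksel (2024). Average cost optimality of partially observed MDPs. *SIAM J. Control Optim.*
- Doeblin and Fortet (1937). Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France*.
- Even-Dar, Kakade, and Mansour (2005). Reinforcement learning in POMDPs without resets. *IJCAI*.
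- Even-Dar, Kakade, and Mansour (2007). The value of observation for monitoring dynamic systems. *IJCAI*.
- Freivalds (1981). Probabilistic two-way machines. *MFCS*.
- Golowich, Moitra, and Rohatgi (2022a). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.
- Golowich, Moitra, and Rohatgi (2022b). Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*; arXiv:2206.03446.
- Hsu, Chuang, and Arapostathis (2006). On the existence of stationary optimal policies for partially observed MDPs under the long-run average cost criterion. *Systems Control Lett.*
- Jaeger (2000). Observable operator models for discrete stochastic time series. *Neural Computation*.
- Jafarnia-Jahromi, Jain, and Nayyar (2022). Online learning for unknown partially observable MDPs. *AISTATS*.
- Jaksch, Ortner, and Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
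- Jin, Kakade, Krishnamurthy, and Liu (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*.
- Jordan and Kamgarpour (2026). Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024.
- Krishnamurthy, Agarwal, and Langford (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- Liu, Chung, Szepesvári, and Jin (2022). When is partially observable reinforcement learning not scary? *COLT*.
- Madani, Hanks, and Condon (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*.
- Minsky (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Platzman (1980). Optimal infinite-horizon undiscounted control of finite probabilistic systems. *SIAM J. Control Optim.*
- Russo, Metelli, and Restelli (2025a). Achieving $\widetilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. *AISTATS*.
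- Russo, Metelli, and Restelli (2025b). Spectral learning for infinite-horizon average-reward POMDPs. *NeurIPS*.
- Xiong, Chen, Gao, and Zhou (2022). Sublinear regret for learning POMDPs. *Production and Operations Management*.

# Appendix

## A Bounded Bias

We omit the policy from $P_b^\pi$ when it is fixed.

**Proof of Lemma 3.1.** The first bound follows from $d(x_w,y_w)\le d(x_w,\nu_w)+d(y_w,\nu_w)$ and Definition 2.5. For the second, write $P_xP_y=\max\{P_x,P_y\}\min\{P_x,P_y\}$. Apply Cauchy–Schwarz and $\sum_w\max\{P_x,P_y\}\le2$. ∎

**Proof of Theorem 3.2.** Put $\eta=1/(128D)$. For a discount $\lambda\in(0,1)$, let
$$
V(b)=\sup_\pi\mathbb E_b^\pi\sum_{t\ge1}\lambda^{t-1}r_t .
$$
This is a supremum of linear functions with values in $[0,1/(1-\lambda)]$, so it is convex and Lipschitz. Thus
$$
W=\max V-\min V,\qquad H=\sup_{b\ne b'}\frac{|V(b)-V(b')|}{\sqrt{d(b,b')}}
$$
are finite, and $W\le H$. Dynamic programming gives, for every $n$,
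$$
V(b)=\max_\pi\Bigl[R_n^\pi(b)+\lambda^n\sum_{|w|=n}P_b^\pi(w)V(b_w)\Bigr], \tag{4}
$$
where the discounted $n$-step reward $R_n^\pi(b)\in[0,n]$ is linear in $b$.

*Bound the Hölder constant by the oscillation.* Let $\delta=d(b,b')>0$. There are beliefs $c,u,u'$ with
$$
b=(1-\delta)c+\delta u,\qquad b'=(1-\delta)c+\delta u'.
$$
Take a policy attaining equation (4) at $b$ with $n=L$, and use it at $b'$ as well. Splitting both word distributions into their two components gives
$$
V(b)-V(b')\le\delta L+\delta W+H\sum_w(1-\delta)P_c(w)\sqrt{d(b_w,b'_w)}. \tag{5}
$$
If $(1-\delta)P_c(w)>0$, then $b_w$ is a mixture of $c_w$ and $u_w$ with weights proportional to $(1-\delta)P_c(w)$ and $\delta P_u(w)$. Hence
$$
d(b_w,c_w)\le\frac{\delta P_u(w)}{(1-\delta)P_c(w)}\,d(u_w,c_w).
$$
By Lemma 3.1,
$$
\sum_w(1-\delta)P_c(w)\sqrt{d(b_w,c_w)}
\le\sum_w\sqrt{\delta P_c(w)P_u(w)\,d(u_w,c_w)}\le2\sqrt{\delta\eta}.
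$$
The same holds for $b'$. Since $\sqrt d$ is a metric, the sum in equation (5) is at most $4\sqrt{\delta\eta}$. Dividing by $\sqrt\delta$ and taking the supremum gives $H\le L+W+4\sqrt\eta\,H$. As $D\ge1$, we have $4\sqrt\eta\le1/2$, so
$$
H\le2(L+W). \tag{6}
$$

*Start from the best state.* By convexity, $V$ attains its maximum at some $\mathbf e_s$. Put $G=V(\mathbf e_s)-V$, which takes values in $[0,W]$. Let $\pi$ attain equation (4) at $\mathbf e_s$ with $n=L$. Since $R_L^\pi\le L$ and $V\ge0$,
$$
\sum_wP_{\mathbf e_s}(w)\,G((\mathbf e_s)_w)\le L.
$$
Now run $\pi$ from any belief $x$, and put $\alpha=x(s)$. We have $\alpha P_{\mathbf e_s}\le\min\{P_x,P_{\mathbf e_s}\}$, and $P_x-\alpha P_{\mathbf e_s}$ has mass $1-\alpha$. Cauchy–Schwarz and Lemma 3.1 give
$$
\begin{aligned}
\sum_wP_x(w)G(x_w)
&\le(1-\alpha)W+\alpha L+H\sum_w\alpha P_{\mathbf e_s}(w)\sqrt{d(x_w,(\mathbf e_s)_w)}\\
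&\le(1-\alpha)W+\alpha L+H\sqrt{2\eta\alpha}.
\end{aligned}\tag{7}
$$

*Bound the oscillation by the Hölder constant.* Let $b$ minimize $V$. By Markov's inequality, some policy started at $b$ visits $s$ by time $2D$ with probability at least $1/2$. Thus, for some integer $0\le n<2D$,
$$
\bar\alpha:=\Pr(s_{n+1}=s)\ge\frac1{4D}.
$$
Run this policy for $n$ steps. The resulting random belief $x$ has $\mathbb E\,x(s)=\bar\alpha$. Then run $\pi$ for $L$ steps. Rewards are nonnegative and $(1-\lambda^{n+L})\max V\le n+L$. Equations (4) and (7), with Jensen's inequality, therefore give
$$
W=G(b)\le n+L+\mathbb E\,G(x_w)\le n+L+(1-\bar\alpha)W+\bar\alpha L+H\sqrt{2\eta\bar\alpha}.
$$
Rearranging and using $2\eta/\bar\alpha\le1/16$,
$$
W\le4D(2D+L)+L+H/4. \tag{8}
$$
Equations (6) and (8) yield $H\le32D^2+16DL+8L\le K$, for every $\lambda$.

*Remove the discount.* Put $h_\lambda=V-\min V$ and $\rho_\lambda=(1-\lambda)\min V\in[0,1]$. The one-step Bellman equation reads
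$$
\rho_\lambda+h_\lambda(b)=\sum_o(\mathbb Ob)(o)\max_a\bigl[r(o,a)+\lambda h_\lambda(b_{oa})\bigr].
$$
The functions $h_\lambda$ take values in $[0,K]$ and have Hölder constant at most $K$. By Arzelà–Ascoli, $(\rho_\lambda,h_\lambda)$ converges uniformly along a sequence $\lambda\uparrow1$. The limit solves equation (2) and satisfies both bounds. ∎

## B Square-Root Regret

We first treat a true model $\theta^*\in\Theta_0$, and remove this restriction at the end. Write $b_t=b_t^{\theta^*}$ and $q_t=q_t^{\theta^*}$. Let $\mathcal F_t$ be generated by the first $t$ pairs, and let $\theta_t$ be the model selected for the batch containing $t$. Since the learner is deterministic, $a_t=\alpha_t(o_t)$ for an $\mathcal F_{t-1}$-measurable rule $\alpha_t$, defined on all observations.

### B.1 Local Errors

The hidden states of two models need not correspond. We compare them through their sensors. Put $\kappa=7\sqrt O/\gamma$.

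**Lemma B.1 (Sensor Inverse).** *A $\gamma$-observable sensor has a left inverse $J$ with $\mathbf 1^\top J=\mathbf 1^\top$ and $\|J\|_{1\to1}\le\kappa$. In particular, $S\le O$.*

**Proof.** For $x\in\mathbb R^S$, put $\sigma=\mathbf 1^\top x$, so that $|\sigma|\le\|\mathbb Ox\|_1$. The vector $x-\sigma\nu$ is a multiple of a difference of beliefs. Therefore
$$
\gamma(\|x\|_1-|\sigma|)\le\|\mathbb O(x-\sigma\nu)\|_1\le\|\mathbb Ox\|_1+|\sigma|,
$$
and $\gamma\|x\|_1\le3\|\mathbb Ox\|_1$. Thus the pseudoinverse $\mathbb O^+$ is a left inverse. Since $\mathbb O\mathbb O^+$ is an orthogonal projection, $\|\mathbb O\mathbb O^+y\|_1\le\sqrt O\|y\|_1$, and so $\|\mathbb O^+\|_{1\to1}\le3\sqrt O/\gamma$. Take $J=\mathbb O^++\nu(\mathbf 1^\top-\mathbf 1^\top\mathbb O^+)$. ∎

For $\theta\in\Theta_0$, define
$$
\Lambda_\theta=J_\theta\mathbb O_{\theta^*},\qquad
E_{oa}^\theta=M_{oa}^\theta\Lambda_\theta-\Lambda_\theta M_{oa}^{\theta^*},\qquad
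\xi_t(\theta)=\sum_o\bigl\|E^\theta_{o\,\alpha_t(o)}b_t\bigr\|_1 .
$$
We call $\xi_t(\theta)$ the *local error*. We have $\mathbf 1^\top\Lambda_\theta=\mathbf 1^\top$ and $\|\Lambda_\theta\|_{1\to1}\le\kappa$. By equation (1), for every belief $b$ and rule $\alpha$,
$$
\sum_o\|E^\theta_{o\,\alpha(o)}b\|_1\le2\kappa. \tag{9}
$$

**Lemma B.2 (Past Errors).** *There is an event $\mathcal G$ of probability at least $1-3/T$ on which, for every $n<T$, we have $\theta^*\in\mathcal C_n$ and*
$$
\sum_{t\le n}\xi_t(\theta)^2\le356\kappa^2\beta\qquad\text{for all }\theta\in\mathcal C_n.
$$

**Proof.** *Control prediction errors.* Fix $\theta$. Put $\Delta_t=\|q_t^\theta-q_t\|_1$ and $Z_n=\mathcal L_n(\theta)/\mathcal L_n(\theta^*)$. The variable $X_t=\Delta_{t+1}^2/4$ lies in $[0,1]$ and is $\mathcal F_t$-measurable. The processes
$$
Z_n,\qquad
\sqrt{Z_n}\exp\Bigl(\frac18\sum_{t\le n}\Delta_t^2\Bigr),\qquad
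\exp\sum_{t\le n}\Bigl(\frac12\mathbb E[X_t\mid\mathcal F_{t-1}]-X_t\Bigr)
$$
are nonnegative supermartingales starting at one. For the second, use $\sum_o\sqrt{q(o)q'(o)}\le\exp(-\|q-q'\|_1^2/8)$. For the third, use $e^{-x}\le1-x/2$ on $[0,1]$.

Since $|\Theta_0|\le(2OT^2)^p$, we have $|\Theta_0|e^{-\beta}\le1/T$. By Ville's maximal inequality, with probability at least $1-3/T$ all three processes stay below $e^\beta$ for every $\theta$. Call this event $\mathcal G$.

On $\mathcal G$, the first process gives $\theta^*\in\mathcal C_n$. Any $\theta\in\mathcal C_n$ has $Z_n\ge e^{-\beta}$, so the other two give
$$
\sum_{t\le n}\Delta_t^2\le12\beta,\qquad
\sum_{t<n}\mathbb E[\Delta_{t+1}^2\mid\mathcal F_{t-1}]\le2\sum_{t<n}\Delta_{t+1}^2+8\beta\le32\beta .
$$

*Pass to local errors.* We have $\Lambda_\theta b_t-b_t^\theta=J_\theta(q_t-q_t^\theta)$, whose norm is at most $\kappa\Delta_t$. For an observation $o$, let $a=\alpha_t(o)$, and let $b_{t+1},b_{t+1}^\theta$ be the corresponding updates. Then
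$$
E_{oa}^\theta b_t
=M_{oa}^\theta(\Lambda_\theta b_t-b_t^\theta)
+\bigl(q_t^\theta(o)-q_t(o)\bigr)b_{t+1}^\theta
+q_t(o)\bigl(b_{t+1}^\theta-\Lambda_\theta b_{t+1}\bigr).
$$
This identity also holds when either observation probability is zero. Summing norms over $o$,
$$
\xi_t(\theta)\le(\kappa+1)\Delta_t+\kappa\,\mathbb E[\Delta_{t+1}\mid\mathcal F_{t-1}].
$$
Hence $\sum_{t<n}\xi_t(\theta)^2\le8\kappa^2(12+32)\beta$. The last term is at most $4\kappa^2\le4\kappa^2\beta$ by equation (9). ∎

Local errors are norms of linear functions of the true belief. A model that fits the past can therefore err only in directions that have rarely occurred. Put $\Gamma=SOA\log(1+T)$.

**Lemma B.3 (Current Errors).**
$$
\mathbb E\sum_{t\le T}\xi_t(\theta_t)\le20\kappa\sqrt{2SO\beta\Gamma T}+4\kappa\Gamma m+6\kappa .
$$

**Proof.** *Choose features.* Let $\phi_t\in\mathbb R^{SOA}$ have block $(o,a)$ equal to $b_t$ if $a=\alpha_t(o)$, and zero otherwise. Define $F_\theta:\mathbb R^{SOA}\to\mathbb R^{SO}$ by $(F_\theta\phi)_o=\sum_aE_{oa}^\theta\phi_{oa}$. Then $\xi_t(\theta)=\|F_\theta\phi_t\|_1$. Equation (9), applied to point masses and constant rules, gives $\|F_\theta\|_F^2\le4\kappa^2SA\le4\kappa^2\beta$.

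Put $\Sigma_n=I+\sum_{t\le n}\phi_t\phi_t^\top$. On $\mathcal G$, every $\theta\in\mathcal C_n$ satisfies
$$
\|F_\theta\Sigma_n^{1/2}\|_F^2=\|F_\theta\|_F^2+\sum_{t\le n}\|F_\theta\phi_t\|_2^2\le400\kappa^2\beta .
$$
Thus, for $t$ in the batch $\{n+1,\ldots,n'\}$,
$$
\xi_t(\theta_t)\le20\kappa\sqrt{SO\beta}\,\bigl(\phi_t^\top\Sigma_n^{-1}\phi_t\bigr)^{1/2}. \tag{10}
$$

*Count determinant growth.* Since $\|\phi_t\|_2^2\le O$, we have $\log\det\Sigma_T\le\Gamma$. At most $2\Gamma$ batches have $\det\Sigma_{n'}>2\det\Sigma_n$. By equation (9), they contribute at most $4\kappa\Gamma m$.

In any other batch, the eigenvalues $\lambda_i\ge0$ of $\Sigma_n^{-1/2}(\Sigma_{n'}-\Sigma_n)\Sigma_n^{-1/2}$ satisfy $\prod_i(1+\lambda_i)\le2$. Each is at most one, so
$$
\sum_{n<t\le n'}\phi_t^\top\Sigma_n^{-1}\phi_t=\sum_i\lambda_i\le2\log\frac{\det\Sigma_{n'}}{\det\Sigma_n}.
$$
These bounds sum to at most $2\Gamma$. Equation (10) and Cauchy–Schwarz give the first term of the lemma. The complement of $\mathcal G$ contributes at most $2\kappa T\cdot3/T$. ∎

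### B.2 Bellman Residuals

Fix $\theta\in\Theta_0$, and compute all filters in $\theta$. For a word $woa$ of $\ell+1$ pairs, let $w'$ be its last $\ell$ pairs. Define
$$
f_\theta(woa)=\rho_\theta+h_\theta(\nu_w)-r(o,a)-h_\theta(\nu_{w'}),
$$
so that $|f_\theta|\le K+1$. Call a policy on $\ell+1$ steps *greedy at the end* if its last action maximizes $r(o,a)+h_\theta(\nu_{woa})$.

**Lemma B.4 (Residual in the Selected Model).** *In the model $\theta$, for every initial belief $x$ and every policy that is greedy at the end,*
$$
|\mathbb E_xf_\theta|\le3(K+1)/\sqrt T .
$$

**Proof.** Put $g(o)=\max_a[r(o,a)+h_\theta(\nu_{woa})]\in[0,K+1]$. By equation (2), its mean under $\mathbb O_\theta\nu_w$ is $\rho_\theta+h_\theta(\nu_w)$. Given $w$, the observation has law $\mathbb O_\theta x_w$. Forgetting therefore gives
$$
\bigl|\mathbb E_x[\rho_\theta+h_\theta(\nu_w)-g(o)]\bigr|\le(K+1)\,\mathbb E_xd(x_w,\nu_w)\le(K+1)/T.
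$$
The remaining part of $f_\theta$ is $h_\theta(\nu_{woa})-h_\theta(\nu_{w'})$. Both of these beliefs are within expected distance $1/T$ of $x_{woa}$. For the first, apply forgetting to the whole word. For the second, condition on its first pair and apply forgetting to the rest. The Hölder bound and Jensen's inequality give
$$
\mathbb E_x|h_\theta(\nu_{woa})-h_\theta(\nu_{w'})|\le K\sqrt{2/T}. \qquad\blacksquare
$$

The expectation in Lemma B.4 is linear in the initial belief. It can thus be applied to the signed vector $\Lambda_\theta b_t$. Call $t$ *late* if at least $\ell$ steps of its batch precede it. For such $t$, let $f_t$ be $f_{\theta_t}$ evaluated on the pairs at times $t-\ell,\ldots,t$.

**Lemma B.5 (Residual in the True Model).** *For every late $t$,*
$$
\mathbb Ef_t\le(K+1)\Bigl(\frac{3\kappa}{\sqrt T}+\sum_{i=t-\ell}^t\mathbb E\,\xi_i(\theta_i)\Bigr).
$$

**Proof.** Condition on $\mathcal F_{t-\ell-1}$. This fixes $\theta=\theta_t$ and $b=b_{t-\ell}$. It also fixes the learner's policy $\pi$ on the next $\ell+1$ steps, which is greedy at the end. For a word $v$ with pairs $v_1,\ldots,v_{\ell+1}$, telescoping gives
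$$
M_v^\theta\Lambda_\theta-\Lambda_\theta M_v^{\theta^*}=\sum_jM_{v_{>j}}^\theta E_{v_j}^\theta M_{v_{<j}}^{\theta^*}.
$$
Multiply by $\mathbf 1^\top$ on the left and $b$ on the right, and use $\mathbf 1^\top\Lambda_\theta=\mathbf 1^\top$. Summing over each suffix by equation (1),
$$
\sum_v\bigl|\pi(v)\mathbf 1^\top M_v^\theta\Lambda_\theta b-P_b^\pi(v)\bigr|
\le\sum_{i=t-\ell}^t\mathbb E[\xi_i(\theta)\mid\mathcal F_{t-\ell-1}], \tag{11}
$$
where $P_b^\pi$ is the true law. Expand $\Lambda_\theta b$ in point masses. Since $\|\Lambda_\theta b\|_1\le\kappa$, Lemma B.4 gives
$$
\Bigl|\sum_vf_\theta(v)\,\pi(v)\mathbf 1^\top M_v^\theta\Lambda_\theta b\Bigr|\le3\kappa(K+1)/\sqrt T .
$$
Combine this with equation (11) and $|f_\theta|\le K+1$. Finally take expectations, noting that $\theta_i=\theta$ throughout the window. ∎

### B.3 From Residuals to Regret

**Proof of Theorem 3.4.** *A true model in the net.* There are at most $m$ batches, so the steps that are not late contribute at most $m\ell$. Over the late steps of one batch, the bias terms telescope:
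$$
\sum_t(\rho_{\theta_t}-r_t)\le K+\sum_tf_t .
$$
On $\mathcal G$, we have $\rho_{\theta_t}\ge\rho_{\theta^*}$. Replacing $\rho_{\theta^*}$ by $\rho_{\theta_t}$ therefore costs at most $3$ in expectation. Each time belongs to at most $\ell+1$ windows, so Lemma B.5 gives
$$
\mathcal R_T\le3+m(\ell+K)+3\kappa(K+1)\sqrt T+(K+1)(\ell+1)\,\mathbb E\sum_{t\le T}\xi_t(\theta_t).
$$
Apply Lemma B.3, with $m\le2\sqrt T$ and $\Gamma\le SO\beta$. This yields
$$
\mathcal R_T=O\bigl(K\ell\kappa\sqrt{SO\beta\Gamma T}\bigr).
$$
Substituting $\kappa$, $\beta$, $\Gamma$, and $p\le2S(SA+O)$ gives the stated bound.

*An arbitrary true model.* Let $\theta^\circ\in\Theta_0$ lie in the cell of $\theta^*$. Since $S\le O$, corresponding probability vectors differ by at most $1/(2T^2)$ in total variation. A trajectory of length $T$ uses $2T$ draws from these vectors. Under any policy, the two trajectories can thus be coupled to agree with probability at least $1-1/T$, and their expected total rewards differ by at most one. Equation (3) then gives $T|\rho_{\theta^*}-\rho_{\theta^\circ}|\le2K+1$. The regret in $\theta^*$ exceeds that in $\theta^\circ$ by at most $2K+2$. ∎

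## C Sharpness on Three States

**Proof of Theorem 3.5.** *Construct the model.* Write $D=2n+1$, with $n\ge2$. The states and observations are $0,1,2$, and the initial state is $0$. The sensor reports the true state with probability $2/3$ and each other state with probability $1/6$, so $\gamma=1/2$. The reward is $\mathbf 1\{o=2\}$. The transitions are as follows.

| State | Action *wait* | Action *stay* |
|---|---|---|
| $0$ | to $1$ with probability $1/n$, else $0$ | to $1$ with probability $1/n$, else $0$ |
| $1$ | to $2$ with probability $1/n$, else $1$ | to $0$ |
| $2$ | to $1$ | to $2$ |

Always waiting visits each of states $1$ and $2$ by expected time $2n+1$. Alternating *wait* and *stay* visits state $0$ by time $5$. Thus the diameter is at most $D$. The mean reward is $2/3$ in state $2$ and $1/6$ elsewhere. Since $V_T(\mathbf e_2)=2T/3$, equation (3) gives $\rho=2/3$, and
$$
\mathcal R_T=\tfrac12\,\mathbb E\,\#\{t\le T:s_t\ne2\}.
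$$

*Count failed attempts.* Suppose this increasing sequence is bounded; otherwise there is nothing to prove. Then the state almost surely enters $2$ for a last time and remains there. Hence
$$
\sum_{t\ge2}\Pr(s_{t-1}=1,\ a_{t-1}=\textit{wait},\ s_t=2,\ a_t=\textit{stay})\ge1.
$$
Condition on any past ending with $s_{t-1}=1$ and $a_{t-1}=\textit{wait}$. The next state is $n-1$ times as likely to be $1$ as $2$. Every observation is at least a quarter as likely in state $1$ as in state $2$. Therefore
$$
\sum_t\Pr(s_t=1,\ a_t=\textit{stay})\ge\frac{n-1}4 .
$$
Each of these events begins a separate stay in state $0$ of mean length $n$. Consequently
$$
\lim_{T\to\infty}\mathcal R_T\ge\frac{n(n-1)}8=\frac{(D-1)(D-3)}{32}.
$$
The greedy policy of a bias has regret at most the oscillation of that bias, which proves the last claim. ∎

## D Planning without Communication

A *program* has locations $0,1,\ldots,k$, two integer counters, and finitely many instructions $(q,\mathrm{op},q')$. An operation either adds a fixed integer to a counter or asserts that a counter is zero. Several instructions may leave one location. An *accepting run* leads from location $1$ with zero counters to location $0$, with all assertions true.

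**Lemma D.1 (Programs).** *It is undecidable whether a program has an accepting run, even if every accepting run is known to end with zero counters.*

**Proof.** Halting from empty registers is undecidable for two-register machines (Minsky, 1967). Following Minsky's encoding, store registers $(x,y)$ as $N=2^x3^y$ in the first counter, beginning by adding one.

Consider a block that repeats "subtract $u$ from the first counter and add $v$ to the second" any number of times, then subtracts $j$ from the first counter and asserts that it is zero. For $0\le j<u$, it can be passed exactly when $N\equiv j\pmod u$, and it leaves $v\lfloor N/u\rfloor$ in the second counter. The same block with the counters exchanged and $(u,v,j)=(1,1,0)$ moves this value back.

For $c\in\{2,3\}$, the choice $(1,c,0)$ increments a register, and $(c,1,0)$ decrements a positive register. The choices $(c,c,j)$ with $j\ne0$, followed by adding $j$, implement its zero branch. At halting, a final loop and assertion empty the first counter. ∎

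Store the location in a third counter, initially one. The instruction $(q,\mathrm{op},q')$ now subtracts $q$ from this counter, asserts that it is zero, adds $q'$, and performs $\mathrm{op}$. Take any instruction sequence and append the assertion that the third counter is zero. All assertions are true exactly when the sequence is an accepting run.

**Proof of Theorem 3.6.** Name eight states $g,c_0,c_1,c_2,c_3$, *idle*, *win*, and *lose*. Further states behave like *idle*. Put $\varepsilon=1/4$.

*Choose weights for the sensor.* For each observation, let
$$
v_o=\bigl(\mathbb O(o\mid c_i)/\mathbb O(o\mid g)\bigr)_{i=0}^3 .
$$
Choose positive rationals $p_0,\ldots,p_3$ summing to one such that $\Phi(y)=\prod_iy_i^{p_i}$ takes distinct values on distinct vectors $v_o$. This excludes only finitely many hyperplanes. Let $o_*$ minimize $\Phi(v_o)$, and put $u_o=v_o/v_{o_*}$ coordinatewise. There are constants $\zeta>1$ and $R\ge1$ such that every $u_o\ne\mathbf 1$ satisfies
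$$
\Phi(u_o)\ge\zeta,\qquad \max_iu_{o,i}\le R\min_iu_{o,i}.
$$
Fix an integer $N$ with $\zeta^N\ge\varepsilon^{-2}$.

*Represent the counters.* For a large integer $x$, let the operations act on $y\in\mathbb R_{>0}^4$ as follows.

- Adding $k$ to counter $j$ multiplies $y_j$ by $x^k$, and then all coordinates by $x^{-kp_j}$. This preserves $\Phi$.
- Asserting that counter $j$ is zero replaces both $y_0$ and $y_j$ by $(p_0y_0+p_jy_j)/(p_0+p_j)$. This preserves $\sum_ip_iy_i$.

An assertion multiplies $\Phi$ by $\psi_j(y_j/y_0)$, where
$$
\psi_j(z)=\Bigl(\frac{p_0+p_jz}{p_0+p_j}\Bigr)^{p_0+p_j}z^{-p_j}.
$$
By the arithmetic–geometric mean inequality, $\psi_j\ge1$. Moreover, $\psi_j(z)\to\infty$ as $z\to0$ or $z\to\infty$. Choose $x>1$ so that all $x^{p_j}$ are integers and
$$
\psi_j(z)\ge\varepsilon^{-2}\qquad\text{whenever }\max\{z,1/z\}\ge x/R^N. \tag{12}
$$
Every instruction now acts by a nonnegative rational matrix.

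*Construct the transitions.* To an unnormalized belief $\omega$ with $\omega(g)>0$, associate
$$
y_i=\frac{\omega(c_i)}{\varepsilon p_i\,\omega(g)}.
$$
Seeing $o$ multiplies $y$ coordinatewise by $v_o$. Let $\mu$ be supported on $g,c_0,\ldots,c_3$, with $y$ obtained from $\mathbf 1$ by adding one to the third counter. The states *win* and *lose* are absorbing. There are three kinds of action.

- An *instruction* action divides $y$ by $v_{o_*}$ and applies the instruction. This is a nonnegative linear map on the five masses that fixes $\omega(g)$. Scale it by a small positive rational to make it substochastic, which does not affect $y$. All other unabsorbed mass goes to *idle*.
- *Restart* redistributes all unabsorbed mass according to $\mu$.
- *Submit* sends $g$ to *win* with a small rational probability $\tau>0$, and $c_i$ to *lose* with probability $\tau/v_{o_*,i}$. It redistributes the remaining unabsorbed mass according to $\mu$.

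The last two actions divide a history into *attempts*. At the beginning of each attempt, the unabsorbed mass is proportional to $\mu$, and $\Phi(y)=1$. During an attempt, $y$ is multiplied by $u_o$ at each observation and is acted on by the chosen instructions. At a submission, the newly lost and newly won masses have ratio
$$
\varepsilon\sum_ip_iy_i. \tag{13}
$$

*An accepting run exists.* Play the run and submit, restarting whenever an observation differs from $o_*$. True assertions then leave $y$ unchanged, and at submission $y=\mathbf 1$. Attempts have bounded length and a fixed positive probability of absorption. By equation (13), repeating them wins with probability $1/(1+\varepsilon)\ge3/4$.

*No accepting run exists.* Consider any attempt ending in a submission. Append the assertion that the third counter is zero; this does not change the ratio (13). The value of $\Phi$ never decreases during the attempt. If at least $N$ observations have $u_o\ne\mathbf 1$, its final value is at least $\varepsilon^{-2}$.

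Otherwise, let $k_1,k_2,k_3$ be the current counter values, and put $k_0=0$. Before the first false assertion, the four numbers $y_ix^{-k_i}$ are within a factor $R^N$ of each other. Indeed, additions rescale them equally, true assertions average two of them, and each observation with $u_o\ne\mathbf 1$ costs a factor at most $R$. Some assertion is false. At the first one, $|k_j|\ge1$, so equation (12) again gives a final value $\Phi\ge\varepsilon^{-2}$.

In both cases, $\sum_ip_iy_i\ge\Phi(y)\ge\varepsilon^{-2}$. By equation (13), the mass won at every submission is at most $\varepsilon$ times the mass lost. Summing over histories, every policy wins with probability at most $\varepsilon=1/4$.

*Choose the reward.* The sensor has full column rank, so $\mathbb O^\top r_0=\mathbf e_{\textit{win}}$ has a rational solution. Choose rationals $c$ and $c'>0$ such that $r=c\mathbf 1+c'r_0$ takes values in $[0,1]$. The long-run average reward of a policy is then $c+c'\Pr(\text{reach }\textit{win})$. The optimal values in the two cases differ by at least $c'/2$. An approximation within $\varepsilon_0=c'/5$ would decide the problem in Lemma D.1. ∎
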